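\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that optimal sequential tests\\ yield log-optimal e-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ram and Ramdas recently showed that asymptotically optimal sequential tests can be combined into an asymptotically log-optimal e-process. Their main theorem gives the exact almost-sure growth rate of a weighted aggregate of indicators of stopping times, called a \emph{WAIT} e-process. We give a simpler proof of that theorem under the same hypotheses. At each time we look at just two tests: the first that is still running and the last that has stopped. They bound the growth rate above and below by two quantities whose limits are read off from the hypotheses. The argument adapts the classical proof of the strong law for renewal processes, and needs no tolerance parameter or auxiliary lemma. The same two tests also give an error term for the growth.
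\end{abstract}

\section{Introduction}

A sequential test lets a statistician watch data arrive and reject a null class $\PP$ as soon as the evidence is strong enough. At level $\alpha$, it is a stopping time that is finite with probability at most $\alpha$ under each $P\in\PP$. An $e$-process reports the evidence itself: it is a nonnegative process whose null expectation is at most one at every stopping time. Under an alternative $Q$, a good test stops early and a good $e$-process grows quickly.

Each object can be built from the other. The first time an $e$-process reaches $1/\alpha$ is a level-$\alpha$ test \citep{Ville}, and all tests have this form \citep{RamdasWang}. Ram and Ramdas \citep{RR} showed that one can also pass from tests to an $e$-process without losing speed. Given tests $\tau_k$ at levels $\alpha_k=e^{-b_k}\downarrow0$ and weights $w_k\ge0$ with $\sum_k w_k\alpha_k\le1$, they consider
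\[
M_t:=\sum_{k:\,\tau_k\le t}w_k
\qquad\text{and}\qquad
W(x):=\sum_{k:\,b_k\le x}w_k.
\]
Their main theorem assumes that $\tau_k/b_k\to1/I$ almost surely, that $W(x)\to\infty$, and that $\log W(x)/x\to\rho$. It concludes that almost surely
\[
\frac{\log M_t}{t}\longrightarrow\rho I.
\]

This paper gives a simpler proof. The tests need not stop in order, but at time $t$ there is a smallest index $m$ whose test is still running and a largest index $n$ whose test has stopped. Once the finitely many tests that never stop are discarded, these definitions give, for large $t$,
\[
\frac{\log W(b_m-1)}{\tau_m}\;\le\;\frac{\log M_t}{t}\;\le\;\frac{\log W(b_n)}{\tau_n}.
\]
Both outer terms tend to $\rho I$ by the hypotheses, and the theorem follows.

\subsection*{Related work}

Judging a sequential test by its stopping time goes back to Wald \citep{Wald}, and judging a bet by its logarithmic growth goes back to Kelly \citep{Kelly}. Ruf, Larsson, Koolen and Ramdas \citep[Theorem~3.1]{Ruf} summed indicators of stopping times to obtain an $e$-process that diverges on a given event. A related construction is the calibration of the running maximum of a capital process by Dawid et al.\ \citep{Dawid}. The WAIT aggregate, its profile $W$, and the theorem proved here are due to Ram and Ramdas \citep{RR}. Their proof is the only earlier one we know of, and Section~\ref{sec:main} compares it with ours. Other recent work identifies the best possible rate in i.i.d.\ models and studies when it is attained \citep{RRrate,Ramdas26,DegenneSerre}. Here, as in \citep{RR}, the tests are given and the model is arbitrary.

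Our technique comes from renewal theory. The textbook proof of the strong law for a renewal process places $t$ between the renewals just before and just after it \citep[Section~2.4]{Durrett}. For a sequence that is not monotone, the two indices become the first passage time and the last exit time, which bracket the number of visits to $(-\infty,t]$; see \citep{Gut,AIM}. Iksanov and Kondratenko \citep[equation~(1) and Section~3.3]{IK} state this bracket and use its upper half to prove a strong law for perturbed random walks. We claim no novelty for the device. What we add is the observation that its weighted form, applied to the sequence $(\tau_k)$, proves the WAIT aggregation theorem directly.

\subsection*{Contributions}

The paper has one main result and one by-product.
\begin{enumerate}
\item We prove Theorem~3.1 of \citep{RR} by a single squeeze. The proof covers the whole statement, including $\rho=0$, tests that are not nested or never stop, zero weights, and arbitrarily spaced levels.
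\item We show that the same squeeze carries error bounds for the tests and the profile over to $\log M_t$.
\end{enumerate}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the theorem and explains what is simplified. Section~\ref{sec:profiles} gives a full-rate schedule and the error term, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:main} and~\ref{app:profiles}. None of them relies on a result from the works cited above.

\section{Problem setup and the WAIT aggregate}\label{sec:setup}

We use the setting and notation of \citep{RR}. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in\mathbb N_0})$ be a filtered measurable space, equipped with a class $\PP$ of null probability measures and an alternative $Q$. Fix levels $\alpha_k\in(0,1)$ with $\alpha_k\downarrow0$. The numbers $b_k:=\log(1/\alpha_k)$ are then positive and nondecreasing, and they tend to infinity.

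\begin{definition}
A family of \emph{level-indexed tests} is a sequence $(\tau_k)_{k\ge1}$ of stopping times with values in $\mathbb N_0\cup\{\infty\}$ such that
\begin{equation}\label{eq:V}
P(\tau_k<\infty)\le\alpha_k\qquad\text{for all $P\in\PP$ and all $k$.}
\end{equation}
The family has \emph{pathwise rate} $I\in(0,\infty)$ under $Q$ if
\begin{equation}\label{eq:AO}
\frac{\tau_k}{b_k}\longrightarrow\frac1I\qquad\text{$Q$-almost surely.}
\end{equation}
\end{definition}

\begin{definition}
A \emph{$\PP$-$e$-process} is an adapted process $(E_t)$ with values in $[0,\infty]$ such that $\sup_{P\in\PP}\EE_P[E_\sigma]\le1$ for all finite stopping times $\sigma$.
\end{definition}

Choose weights $w_k\ge0$ within the budget
\begin{equation}\label{eq:W}
\sum_{k=1}^\infty w_k\alpha_k\le1.
\end{equation}
The \emph{WAIT aggregate} and its \emph{profile} are
\begin{equation}\label{eq:MW}
M_t:=\sum_{k=1}^\infty w_k\ind{\tau_k\le t},
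\qquad
W(x):=\sum_{k=1}^\infty w_k\ind{b_k\le x}.
\end{equation}
Each $W(x)$ is finite because $b_k\to\infty$. The budget makes the aggregate valid, as the next proposition records.

\begin{proposition}[{\citep[Proposition~2.4]{RR}}]\label{prop:valid}
Under \eqref{eq:V} and \eqref{eq:W}, the aggregate $M$ is a nondecreasing $\PP$-$e$-process.
\end{proposition}

\section{The Aggregation Theorem}\label{sec:main}

We can now state the result to be proved.

\begin{theorem}[{Ram and Ramdas \citep[Theorem~3.1]{RR}}]\label{thm:main}
Let the tests and weights satisfy \eqref{eq:V}, \eqref{eq:AO} and \eqref{eq:W}, and define $M$ and $W$ by \eqref{eq:MW}. Suppose that for some $\rho\in[0,1]$, as $x\to\infty$,
\begin{equation}\label{eq:R}
W(x)\longrightarrow\infty
\qquad\text{and}\qquad
\frac{\log W(x)}{x}\longrightarrow\rho.
\end{equation}
Then $Q$-almost surely, as $t\to\infty$,
\[
\boxed{\frac1t\log M_t\longrightarrow\rho I.}
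\]
\end{theorem}

Intuitively, the weight accumulated up to test $k$ is $W(b_k)$ and the time spent on that test is $\tau_k$. The hypotheses say that the resulting rate $\log W(b_k)/\tau_k$ tends to $\rho I$. It remains only to choose, for each $t$, which tests to consult.

The proof in \citep[Appendix~C]{RR} instead compares $M_t$ with the profile at the deterministic points $It/(1\pm\varepsilon)$. That comparison is inexact, so it takes several stages. For each $\varepsilon$ one finds a random index $K_\varepsilon$ beyond which $I\tau_k/b_k$ is within $\varepsilon$ of one. One splits the sums at $K_\varepsilon$, once for each direction, and obtains bounds with additive errors $\pm C_\varepsilon$. One absorbs these errors into factors of two after a further random time. Finally one bounds the lower and upper limits in $t$, and takes a second limit as $\varepsilon\downarrow0$.

Our proof, in Appendix~\ref{app:main}, lets the sample path choose the two points. The comparison then holds by definition, so there is no $\varepsilon$, no cutoff $K_\varepsilon$, no splitting of sums and no second limit. The only preparation is to discard the tests that never stop.

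Some such step is needed, and it explains the hypothesis $W(x)\to\infty$. If $(w_k)=(1,0,0,\dots)$ and $\tau_1=\infty$, then $\log W(x)/x\to0$, yet $M_t=0$ for all $t$.

\section{Schedules and Error Terms}\label{sec:profiles}

To turn optimal tests into a log-optimal $e$-process, one needs a schedule with $\rho=1$. For completeness we include the weighted dyadic schedule of Ram and Ramdas.

\begin{corollary}[{\citep[Proposition~4.5]{RR}}]\label{cor:dyadic}
Take $\alpha_k=2^{-k}$ and $w_k=6\cdot2^k/(\pi k)^2$. Then $\log W(x)=x+O(\log x)$. If the tests satisfy \eqref{eq:V} and \eqref{eq:AO}, then $M$ is a $\PP$-$e$-process and $t^{-1}\log M_t\to I$ almost surely under $Q$.
\end{corollary}

The conclusion of \citep{RR} raises the question of second-order terms. The inequalities that prove Theorem~\ref{thm:main} also bound the size of these terms.

\begin{proposition}\label{prop:error}
Let $\rho\in(0,1]$, $I\in(0,\infty)$ and $\gamma\in(0,1)$. Suppose that $\log W(x)=\rho x+O(x^\gamma)$ as $x\to\infty$, and that $Q$-almost surely $\tau_k=b_k/I+O(b_k^\gamma)$ as $k\to\infty$. Then $Q$-almost surely,
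\[
\log M_t=\rho It+O(t^\gamma)\qquad\text{as }t\to\infty.
\]
The constants in the two almost-sure bounds may depend on the sample path.
\end{proposition}

The schedule of Corollary~\ref{cor:dyadic} meets the profile condition for every $\gamma\in(0,1)$. Its aggregate therefore inherits any such error exponent from the tests.

\section{Conclusion}\label{sec:conclusion}

The WAIT aggregation theorem is a strong law for a weighted counting process, and the first-passage and last-exit indices of renewal theory prove it in a few lines. The theorem remains that of Ram and Ramdas; our contribution is the shorter proof and the error bound that comes with it. The argument works one path at a time. It does not address uniformity over a class of alternatives, or the existence of optimal tests in a given model.

\appendix

\section{Omitted Proofs for Validity and the Aggregation Theorem}\label{app:main}

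\begin{proof}[Proof of Proposition~\ref{prop:valid}]
This is the argument of \citep{Ruf,RR}. Each summand of $M$ is nonnegative, adapted and nondecreasing, so $M$ is too. For $P\in\PP$ and a finite stopping time $\sigma$, Tonelli's theorem gives $\EE_P[M_\sigma]\le\sum_k w_kP(\tau_k<\infty)\le\sum_k w_k\alpha_k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path on which $\tau_k/b_k\to1/I$. Only finitely many $\tau_k$ are infinite; discard those indices. This leaves $M$ unchanged and lowers $W$ by a bounded amount, which preserves \eqref{eq:R} because $W(x)\to\infty$.

For large $t$, let
\[
m:=\min\{k:\tau_k>t\},\qquad n:=\max\{k:\tau_k\le t\}.
\]
These indices exist because $\tau_k\to\infty$, and they tend to infinity with $t$ because every $\tau_k$ is finite. By time $t$, all tests with $k<m$ have stopped and no test with $k>n$ has. Since $(b_k)$ is nondecreasing,
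\begin{equation}\label{eq:bracket}
W(b_m-1)\le M_t\le W(b_n),\qquad\text{while}\qquad \tau_n\le t<\tau_m.
\end{equation}
For large $t$ all six quantities exceed one, so
\[
\frac{\log W(b_m-1)}{b_m-1}\cdot\frac{b_m-1}{\tau_m}
\;\le\;\frac{\log M_t}{t}\;\le\;
\frac{\log W(b_n)}{b_n}\cdot\frac{b_n}{\tau_n}.
\]
On each side, the first factor tends to $\rho$ by \eqref{eq:R} and the second tends to $I$ by \eqref{eq:AO}.
\end{proof}

\section{Omitted Proofs for Schedules and Error Terms}\label{app:profiles}

\begin{proof}[Proof of Corollary~\ref{cor:dyadic}]
We have $\sum_k w_k\alpha_k=(6/\pi^2)\sum_k k^{-2}=1$, so \eqref{eq:W} holds. For $x\ge\log2$, put $j:=\lfloor x/\log2\rfloor$. Then
\[
\frac{6\cdot2^j}{\pi^2j^2}=w_j\le W(x)\le2^j\sum_{k\le j}w_k\alpha_k\le2^j.
\]
Hence $\log W(x)=x+O(\log x)$, and \eqref{eq:R} holds with $\rho=1$. Now apply Proposition~\ref{prop:valid} and Theorem~\ref{thm:main}.
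\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
The hypotheses imply \eqref{eq:AO} and \eqref{eq:R}, which are the only assumptions used in the proof of Theorem~\ref{thm:main}. Fix a path on which $\tau_k=b_k/I+O(b_k^\gamma)$. Discard the infinite $\tau_k$, which changes $\log W(x)$ by $o(1)$, and define $m$ and $n$ as before.

Since $b_k/\tau_k\to I$, both $\log W(b_k-1)$ and $\log W(b_k)$ equal $\rho I\tau_k+O(\tau_k^\gamma)$. So there is a constant $C>0$ such that, with $f_\pm(s):=\rho Is\pm Cs^\gamma$, both lie in $[f_-(\tau_k),f_+(\tau_k)]$ for all large $k$. The function $f_+$ is increasing, and $f_-$ is eventually increasing because $\rho I>0$ and $\gamma<1$. For large $t$, \eqref{eq:bracket} therefore gives
\[
f_-(t)\le f_-(\tau_m)\le\log M_t\le f_+(\tau_n)\le f_+(t).\qedhere
\]
\end{proof}

\end{document}
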